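# The NLP-Id bound inside its forbidden region: asymptotic exactness and the price of concavity on well-conditioned random instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum-entropy sampling problem of selecting $s$ of $n$ variables, with $s/n$ bounded away from $0$ and $1$. The covariance matrix has uniformly random eigenvectors, bounded condition number and a nondegenerate spectrum. We determine the NLP-Id bound to within $O(\sqrt n)$ for every scaling parameter. At one explicit scaling parameter, where the objective is not concave, the expected gap to the optimal value tends to zero. In contrast, with high probability, the concave NLP-Id, spectral, linx, factorization and BQP bounds have gap $\Omega(n)$, even after scaling, masking, complementing and mixing. Branch-and-bound with these bounds then needs $\binom ns^{1-o(1)}$ leaves, even with general disjunctions.

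## 1. Introduction

Exact algorithms for the maximum-entropy sampling problem (MESP) combine branch-and-bound with upper bounds, mostly obtained from concave relaxations [8, 9, 11]. The oldest such relaxations include NLP-Id [2], which depends on a scaling parameter $\gamma$. Anstreicher, Fampa, Lee, Li and Ponte [1] proved that its objective is concave whenever $\gamma$ lies outside the *forbidden region* $(1/\lambda_{\max},1/\lambda_{\min})$. They also gave examples in which the bound keeps improving as $\gamma$ enters that region. This raises two questions. How good does the bound eventually become? And how much of the improvement can a concave relaxation capture?

We answer both questions for matrices with uniformly random eigenvectors. We assume that the condition number is bounded, that $s/n$ stays away from $0$ and $1$, and that the variance of the normalized eigenvalues stays away from $0$.

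First, there is a scaling parameter $\gamma^*$ in the forbidden region, determined by $s$ and the eigenvalues, at which the expected gap is $O(n^{-1/8}\sqrt{\log n})$. The gap is additive and is not divided by $n$. So, with probability tending to one, NLP-Id gives the largest principal minor of order $s$ to within a factor $1+o(1)$.

Second, with high probability, the standard concave relaxations overestimate that minor by a factor $e^{\Omega(n)}$. Branching cannot reduce their gap to $o(n)$ without nearly complete enumeration.

The first result concerns the value of a nonconcave program, and we do not give an efficient method for solving that program. Singular and ill-conditioned random matrices are not treated.

The general gap guarantees for the factorization bound [13, 16] are linear in $n$ in our regime. The NLP-Id objective is the softmax extension of Gillenwater, Kulesza and Taskar [10], who showed that it has an integral maximizer when there is no cardinality constraint. Chen, Goldsmith and Eldar [6] showed, for related random matrices, that all principal log-determinants of one order agree up to $o(n)$. An estimate of that kind gives us a gap of $O(\sqrt n)$. To make the gap vanish, we prove an analogue on the orthogonal group of the isolation lemma [15]. Our branch-and-bound argument uses averages of feasible points lying in one leaf, as do lower bounds for integer linear programming [7].

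**Organization and contributions.** In §2, we define $\gamma^*$. In §3, we prove two deterministic estimates of the NLP-Id gap, one of which covers the AR(1) matrices of [1]. In §4, we prove asymptotic exactness (Theorem 7). In §5, we prove a deterministic lower bound on the size of branch-and-bound trees (Theorem 11) and apply it to random instances.

**Notation.** Let $N:=\{1,\dots,n\}$. The all-one vector is $\mathbf e$, and $\mathbf e_S$ is the indicator vector of $S$. We write $\operatorname{ldet}$ for the log-determinant, $\circ$ for the Hadamard product, and $\|\cdot\|_F$ for the Frobenius norm. The diagonal part of $E$ is $\operatorname{Diag}(E)$, and $\operatorname{off}(E):=\|E-\operatorname{Diag}(E)\|_F^2$. We abbreviate $C_{S,S}$ to $C_S$. For disjoint $J$ and $K$, we put
$$C_{J|K}:=C_J-C_{J,K}C_K^{-1}C_{K,J}.$$
If $I\preceq C\preceq\kappa I$, then also $I\preceq C_{J|K}\preceq\kappa I$.

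The letter $c$ denotes a positive constant that may change from line to line. It and all implied constants depend only on the parameters $\kappa,\eta$ of Definition 1. In asymptotic statements, $n$ is sufficiently large in terms of $\kappa,\eta$.

## 2. MESP, NLP-Id, and a distinguished scaling parameter

**MESP.** Let $C\succ0$ have order $n$ and eigenvalues $\lambda_1,\dots,\lambda_n$, and let $0<s<n$. Put $p:=s/n$ and $F(S):=\operatorname{ldet}C_S$. The function $F$ is submodular. A set is *feasible* if it has $s$ elements, and $\mathrm{MESP}(C,s)$ is
$$z:=\max\{F(S):|S|=s\}.$$

**NLP-Id bound.** Let $\mathcal P:=\{x\in[0,1]^n:\mathbf e^\top x=s\}$. For $\gamma>0$, let
$$f_\gamma(x):=\operatorname{ldet}\big(I+\operatorname{Diag}(x)(\gamma C-I)\big)-s\log\gamma,\qquad z_\gamma:=\max_{x\in\mathcal P}f_\gamma(x).$$
By Sylvester's identity, this is the objective used in [1].

Let $R$ be the random set that contains each $i$ independently with probability $x_i$. Expanding the determinant by rows gives (see [10])
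$$e^{f_\gamma(x)}=\mathbb E_R\big[\gamma^{|R|-s}\det C_R\big].\tag{1}$$
In particular, $z_\gamma\ge z$ for every $\gamma$. With $A:=\gamma C-I$, the Hessian formula of [1] can be written as
$$\nabla^2f_\gamma(x)=-G\circ G,\qquad G:=A\big(I+\operatorname{Diag}(x)A\big)^{-1}.\tag{2}$$

**Definition 1.** Fix $\kappa>1$ and $\eta>0$. The instance $(C,s)$ is *regular* if
$$I\preceq C\preceq\kappa I,\qquad \eta\le p\le1-\eta,\qquad \sum_j(\lambda_j-\bar\lambda)^2\ge\eta n,$$
where $\bar\lambda$ is the mean eigenvalue.

The condition $C\succeq I$ is only a normalization, because rescaling $C$ and $\gamma$ together leaves the gap unchanged.

At the center of $\mathcal P$, the objective has value
$$\varphi(\gamma):=f_\gamma(p\mathbf e)=\sum_j\log(1-p+p\gamma\lambda_j)-s\log\gamma .$$
Put $\pi_j:=p\gamma\lambda_j/(1-p+p\gamma\lambda_j)$. The first two derivatives of $\varphi$ with respect to $\log\gamma$ are $\sum_j\pi_j-s$ and $\sum_j\pi_j(1-\pi_j)$. So $\varphi$ has a unique minimizer $\gamma^*$, given by
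$$\sum_j\frac{p\gamma^*\lambda_j}{1-p+p\gamma^*\lambda_j}=s.\tag{3}$$
Because $\pi_j-p$ has the sign of $\gamma\lambda_j-1$, the point $\gamma^*$ lies in the forbidden region for every regular instance.

Let $m_t$ be the average of $\det C_T$ over all sets $T$ of size $t$. It depends only on the eigenvalues. Put $a_t:=\log m_t+(t-s)\log\gamma^*$.

**Lemma 2.** *For a regular instance:*

1. $a_s=\varphi(\gamma^*)+O(1)$;
2. $a_{s\pm1}=a_s+O(n^{-1/2})$;
3. $a_t\le\varphi(\gamma^*)-c(t-s)^2/n+\log(n+1)$ *for* $0\le t\le n$.

*Proof.* Let $b_q(t):=\binom nt q^t(1-q)^{n-t}$. By (1),
$$e^{f_{\gamma^*}(q\mathbf e)}=\sum_t b_q(t)e^{a_t}.\tag{4}$$
Let $Y$ be a sum of independent Bernoulli variables with means $\pi_j$, taken at $\gamma^*$. As $\binom nt m_t$ is the $t$-th elementary symmetric function of the eigenvalues,
$$\Pr(Y=t)=b_p(t)\,e^{a_t-\varphi(\gamma^*)}.$$
The point probabilities of any sum of independent Bernoulli variables with variance $v$ differ from the corresponding normal density by $O(1/v)$, uniformly (Platonov's local limit theorem; see [17]). Both $Y$ and the binomial law $b_p$ have mean $s$ and variance $\Theta(n)$. Comparing their probabilities at $s-1$, $s$ and $s+1$ gives parts 1 and 2.

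By (3), the function $q\mapsto f_{\gamma^*}(q\mathbf e)$ is stationary at $p$. Its second derivative is
$$-\sum_j\frac{(\gamma^*\lambda_j-1)^2}{(1-q+q\gamma^*\lambda_j)^2}\le-\frac{\eta n}{\kappa^4}.$$
Part 3 now follows from (4) with $q=t/n$, because $b_{t/n}(t)\ge1/(n+1)$. $\square$

## 3. The NLP-Id bound as a function of $\gamma$

Define the *spread* of $C$ as
$$\omega:=\max\{F(S)-F(T):|S|=|T|\}.$$
Then $|F(T)-\log m_{|T|}|\le\omega$ for every $T$. When the spread is small, $\varphi$ describes the bound for all $\gamma$.

**Theorem 3.** *For a regular instance, uniformly in $\gamma>0$,*
$$z_\gamma-z=\varphi(\gamma)-\varphi(\gamma^*)+O(\omega+\log n).$$
*Moreover,*
$$c\,n\min\{1,\log^2(\gamma/\gamma^*)\}\le\varphi(\gamma)-\varphi(\gamma^*)\le\tfrac n8\log^2(\gamma/\gamma^*).$$

*Proof.* For $x\in\mathcal P$ and $y>0$, the arithmetic–geometric mean inequality gives
$$\Pr(|R|=t)\le y^{-t}\prod_i(1-x_i+x_iy)\le y^{-t}(1-p+py)^n.$$
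The infimum over $y$ is $b_p(t)/b_{t/n}(t)\le(n+1)b_p(t)$. Hence (1) gives
$$e^{f_\gamma(x)}\le(n+1)e^{\omega}\sum_tb_p(t)\gamma^{t-s}m_t=(n+1)e^{\omega+\varphi(\gamma)}.$$
Also $z_\gamma\ge\varphi(\gamma)$, and $z=\varphi(\gamma^*)+O(\omega+1)$ by Lemma 2. This proves the first claim.

The second derivative of $\varphi$ in $\log\gamma$ always lies in $(0,n/4]$. It is at least $cn$ when $|\log(\gamma/\gamma^*)|\le1$. This proves the second claim. $\square$

The autoregressive matrices of [1] do not have small spread, but a splicing argument handles them. For $L_j:=\{1,\dots,j\}$, let
$$\chi:=\max_j\{F(L_j)+F(N\setminus L_j)-F(N)\}.$$

**Theorem 4.** *For every $C\succ0$ and $0<s<n$, some $\gamma\in[1/\lambda_{\max},1/\lambda_{\min}]$ satisfies $z_\gamma\le z+2\chi$.*

*Proof.* The increments of $t\mapsto\max_{|T|=t}F(T)$ lie in $[\log\lambda_{\min},\log\lambda_{\max}]$. Take a linear piece of its concave envelope whose domain contains $s$, and write its slope as $-\log\gamma$. Then $\ell(T):=F(T)+(|T|-s)\log\gamma$ has maximizers $T_1,T_2$ with $|T_1|\le s\le|T_2|$. By (1), $z_\gamma\le\max\ell$.

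For some $j$, the set $S:=(T_2\cap L_j)\cup(T_1\setminus L_j)$ is feasible. Let $S':=(T_1\cap L_j)\cup(T_2\setminus L_j)$. Submodularity gives, for every $T$,
$$0\le F(T\cap L_j)+F(T\setminus L_j)-F(T)\le\chi .$$
So $\ell(S)+\ell(S')\ge2\max\ell-2\chi$, and therefore $z\ge\ell(S)\ge\max\ell-2\chi$. $\square$

For $C_{ij}=\rho^{|i-j|}$, we have $\chi=-\log(1-\rho^2)$. So the best NLP-Id gap for AR(1) matrices is bounded independently of $n$ and $s$.

## 4. Asymptotic exactness for random eigenvectors

A *regular random instance* is a regular instance with $C=U\Lambda U^\top$, where $\Lambda$ is a fixed diagonal matrix and $U$ is Haar distributed on the orthogonal group. Changing the sign of a column of $U$ does not change $C$, so we may take $U\in SO(n)$.

### 4.1. Estimates that hold for all sets

For feasible $S$, let
$$\alpha_S:=\operatorname{Tr}C_S^{-1},\qquad \beta_S:=\operatorname{Tr}C_{N\setminus S|S},\qquad W_S:=C_S^{-1}C_{S,N\setminus S}.$$
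For feasible $S$ and $T$, let
$$\delta(S,T):=\min\{|S\triangle T|,\;n-|S\triangle T|\}.$$
Let $\nu(S,T)^2$ be the sum of $(W_S)_{ij}^2$ over those $i\in S$ and $j\notin S$ for which $T$ contains both or neither of $i,j$.

**Lemma 5.** *For a regular random instance, there is an event $\mathcal E$ of probability at least $1-e^{-n}$ on which $\omega=O(\sqrt n)$ and, for all feasible $S$ and $T$,*
$$\alpha_S=s\gamma^*+O(\sqrt n),\qquad \beta_S=\frac{n-s}{\gamma^*}+O(\sqrt n),\qquad \delta(S,T)=O\big(1+\nu(S,T)^2\big).$$

*Proof.* If $h$ is $L$-Lipschitz on $SO(n)$ in the Frobenius norm, then
$$\Pr(|h-\mathbb Eh|\ge t)\le2e^{-c_0nt^2/L^2},$$
for an absolute constant $c_0>0$ [14, Chap. 5].

The matrices $C_S^{-1}$, $C_{N\setminus S|S}$ and $W_S$ are $O(1)$-Lipschitz functions of $U$. So $\nu(S,T)$ is $O(1)$-Lipschitz, while $\alpha_S$, $\beta_S$ and every $F(T)$ are $O(\sqrt n)$-Lipschitz. There are $O(4^n)$ such functions. By a union bound, with probability at least $1-e^{-n}$, each is within $O(L)$ of its mean. Let $\mathcal E$ be this event.

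The law of $C$ is invariant under permutations. So the means of $F(T)$, $\alpha_S$ and $\beta_S$ depend only on the sizes of the sets. This gives $\omega=O(\sqrt n)$, and shows that $\alpha_S$ and $\beta_S$ each vary by $O(\sqrt n)$ over feasible $S$. Next,
$$\alpha_S\det C_S=\sum_{i\in S}\det C_{S-i},\qquad \beta_S\det C_S=\sum_{j\notin S}\det C_{S+j}.\tag{5}$$
So the averages of $\alpha_S$ and $\beta_S$ with weights $\det C_S$ are $s\,m_{s-1}/m_s$ and $(n-s)m_{s+1}/m_s$. Part 2 of Lemma 2 gives the stated values.

By symmetry, all entries of $W_S$ have the same second moment. As $\|W_S\|_F\ge\|C_{S,N\setminus S}\|_F/\kappa$, this moment is at least
$$\frac{\mathbb E\,C_{12}^2}{\kappa^2}=\frac{\sum_j(\lambda_j-\bar\lambda)^2}{\kappa^2(n-1)(n+2)}\ge\frac cn .$$
With $k:=|S\setminus T|$, the sum defining $\nu(S,T)^2$ has $k(n-2k)\ge n\,\delta(S,T)/4$ terms. Thus $\mathbb E\nu^2\ge c\,\delta$. Concentration gives $\operatorname{Var}\nu=O(1/n)$, so $\nu\ge\sqrt{c\,\delta}-O(1)$ on $\mathcal E$. $\square$

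### 4.2. Counting near-optimal solutions

Let $\mathcal G$ be the family of feasible sets $S$ with $F(S)\ge z-\log n$.

**Lemma 6.** *For a regular random instance, $\mathbb E\log|\mathcal G|=O(n^{3/4}\log n)$.*

*Proof.* Let $\partial_{ij}$ denote differentiation at $\theta=0$ when $C$ is conjugated by the rotation through angle $\theta$ in the $(i,j)$ coordinate plane. Put $\mathcal L:=\sum_{i<j}\partial_{ij}^2$. Rotations preserve the law of $C$, so $\mathbb E\,\mathcal Lh=0$ for every smooth function $h$ of $C$.

We first compute these derivatives for $F(S)$. They vanish if $S$ contains both or neither of $i,j$. Suppose that $i\in S$ and $j\notin S$, and let $E:=C_{\{i,j\}|S-i}$. After the rotation, $F(S)$ becomes
$$F(S-i)+\log\big(E_{ii}\cos^2\theta\pm2E_{ij}\cos\theta\sin\theta+E_{jj}\sin^2\theta\big).$$
Block inversion gives
$$1/E_{ii}=(C_S^{-1})_{ii},\qquad E_{ij}/E_{ii}=(W_S)_{ij},\qquad E_{jj}-E_{ij}^2/E_{ii}=C_{j|S}.$$
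Therefore
$$\partial_{ij}F(S)=\pm2(W_S)_{ij},\qquad \partial_{ij}^2F(S)=2\big[(C_S^{-1})_{ii}\,C_{j|S}-1-(W_S)_{ij}^2\big].$$
Summing over pairs, we obtain
$$\mathcal LF(S)=2\big[\alpha_S\beta_S-s(n-s)-\|W_S\|_F^2\big].$$
This is always $O(n^2)$, and $\|W_S\|_F^2=O(n)$. On $\mathcal E$, the leading terms cancel by Lemma 5. Hence
$$\mathbb E\max_S|\mathcal LF(S)|=O(n^{3/2}).\tag{6}$$
Keeping only the pairs that $S$ separates and $T$ does not, we also obtain
$$\sum_{i<j}\big(\partial_{ij}F(S)-\partial_{ij}F(T)\big)^2\ge4\nu(S,T)^2.\tag{7}$$

Let $\tau:=n^{3/4}$ and $Z:=\sum_{|S|=s}e^{\tau F(S)}$. Let $\langle\cdot\rangle$ denote the average over independent feasible $S$ and $T$, each drawn with probabilities $e^{\tau F(\cdot)}/Z$. Then
$$\mathcal L\log Z=\tau\langle\mathcal LF(S)\rangle+\frac{\tau^2}2\Big\langle\sum_{i<j}\big(\partial_{ij}F(S)-\partial_{ij}F(T)\big)^2\Big\rangle .$$
The left side has mean zero. So (6) and (7) give $\mathbb E\langle\nu^2\rangle=O(n^{3/4})$. By Lemma 5, the quantity $r:=\langle\delta\rangle$ satisfies $\mathbb Er=O(n^{3/4})$.

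Some feasible $S_0$ has $\langle\delta(S_0,T)\rangle\le r$. By Markov's inequality, the sets $T$ with $\delta(S_0,T)\le2r$ contribute at least half of $Z$. There are at most $2(n+1)^{2r}$ of them, so
$$|\mathcal G|\,e^{\tau(z-\log n)}\le Z\le4(n+1)^{2r}e^{\tau z}.$$
Taking logarithms and expectations completes the proof. $\square$

### 4.3. The gap vanishes

**Theorem 7.** *For a regular random instance, with $\gamma^*$ given by* (3),
$$\mathbb E\,[\,z_{\gamma^*}-z\,]=O\big(n^{-1/8}\sqrt{\log n}\big).$$

*Proof.* The gap is always $O(n)$, so we may work on $\mathcal E$. Let $\ell(T):=F(T)+(|T|-s)\log\gamma^*$, which is submodular.

*Repairing the cardinality.* For feasible $S$, identity (5) and Lemma 5 give
$$\frac1s\sum_{i\in S}e^{\ell(S-i)-\ell(S)}=1+O(n^{-1/2}),\qquad \frac1{n-s}\sum_{j\notin S}e^{\ell(S+j)-\ell(S)}=1+O(n^{-1/2}).$$
So, for a constant $c_1$, each feasible set has an element whose removal lowers $\ell$ by at most $c_1/\sqrt n$. It also has a nonmember whose addition lowers $\ell$ by at most $c_1/\sqrt n$.

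By submodularity, that removal costs no more from a superset, and that addition costs no more to a subset. Every set larger than $s$ contains a feasible set, and every smaller set is contained in one. By iteration, every $T\subseteq N$ has a feasible set $\widehat T$ with
$$|T\triangle\widehat T|=\big||T|-s\big|,\qquad \ell(T)\le F(\widehat T)+c_1\big||T|-s\big|/\sqrt n.\tag{8}$$

*The gap is small if the maximizer is nearly integral.* Let $x$ maximize $f_{\gamma^*}$ on $\mathcal P$, and let $R$ be as in (1). Then $\xi:=|R|-s$ has mean $0$ and variance $v:=\sum_ix_i(1-x_i)$. Put $\Theta:=e^{c_1|\xi|/\sqrt n}$. Hoeffding's inequality gives $\mathbb E_R\Theta^2=O(1)$. By (1) and (8),
$$1\le e^{z_{\gamma^*}-z}\le\mathbb E_R\big[e^{F(\widehat R)-z}\,\Theta\big].\tag{9}$$
We have $F(\widehat R)\le z$ and $\Theta\le1+c_1|\xi|\Theta/\sqrt n$. So the Cauchy–Schwarz inequality gives
$$z_{\gamma^*}-z=O\big(\sqrt{v/n}\big).\tag{10}$$

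*The maximizer is nearly integral.* Applying the Cauchy–Schwarz inequality directly to (9) gives
$$c\le\mathbb E_R\,e^{2(F(\widehat R)-z)}\le\Pr(\widehat R\in\mathcal G)+n^{-2}.$$
Also $\Pr(|\xi|>n^{2/3})\to0$. So, with probability at least $c/2$, the set $R$ is within Hamming distance $n^{2/3}$ of $\mathcal G$. Each single outcome of $R$ has probability at most $\prod_i\max\{x_i,1-x_i\}\le e^{-v}$. Hence
$$c/2\le|\mathcal G|\,(n+1)^{n^{2/3}}e^{-v}.$$
That is, $v\le\log|\mathcal G|+O(n^{2/3}\log n)$. Now combine (10), Lemma 6 and Jensen's inequality. $\square$

## 5. The price of concavity

### 5.1. Standard relaxations

Most bounds for MESP remain valid when coordinate subspaces are replaced by arbitrary subspaces. We use this property to treat them together.

**Definition 8.** Let $M$ be a correlation matrix, called a *mask*, and let $D_1,D_2$ be positive diagonal matrices. Put $B:=D_1(C\circ M)D_2$ and $d:=\operatorname{diag}(D_1D_2)$. A function $u$ on $\mathcal P$ is a *basic relaxation* of $\mathrm{MESP}(C,s)$ if, for some such choice, one of the following holds.

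- **(P)** We have $u(x)=\Psi(\operatorname{Diag}(x))-\sum_ix_i\log d_i$. Here $\Psi$ is concave on $\{X:0\preceq X\preceq I,\ \operatorname{Tr}X=s\}$, and $\Psi(VV^\top)\ge\log|\det(V^\top BV)|$ whenever $V^\top V=I_s$.
- **(B)** We have $D_1=D_2$, and $u(x)\ge\operatorname{ldet}(B\circ Y+\operatorname{Diag}(\mathbf e-x))-\sum_ix_i\log d_i$ whenever $x$ and $Y$ are the mean and second-moment matrix of a random feasible 0/1 vector.
- **(N)** The function $u$ is the NLP-Id objective for $C\circ M$, at any $\gamma$ for which that objective is concave on $[0,1]^n$.

A *complementary relaxation* has the form $\operatorname{ldet}C+u(\mathbf e-x)$, where $u$ is basic for $\mathrm{MESP}(C^{-1},n-s)$. A *standard relaxation* is any function obtained from basic and complementary relaxations by convex combinations and pointwise infima.

Type (P) contains the following bounds.

- The spectral bound [11], for which $\Psi$ is constant.
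- NLP-Id outside the forbidden region, with $\Psi(X)=\operatorname{ldet}(I+X(B-I))$.
- The linx bound [4] and its diagonal scalings (see [9, 18]), with $\Psi(X)=\frac12\operatorname{ldet}(BXB^\top+I-X)$.
- The factorization [16] and augmented factorization [12] bounds. Replace $\operatorname{Diag}(x)$ by $X$ in their objectives; validity at $VV^\top$ follows by an orthogonal change of basis.

Type (B) contains the BQP bound [3], strengthened by any inequalities valid for all feasible 0/1 points. Type (N) contains the scalings inside the forbidden region proposed in [1]. We make no claim about bounds outside Definition 8, such as those that solve diagonal blocks exactly.

### 5.2. The gap at a midpoint

For $E\succ0$ of order $2k$, let $\operatorname{av}(E)$ be the average of $\operatorname{ldet}E_R$ over $|R|=k$. For positive diagonal $\Delta$, let
$$\psi(E,\Delta):=\operatorname{ldet}\frac{E+\Delta}2-\frac12\operatorname{ldet}\Delta,\qquad Q:=\Delta^{1/2}(E+\Delta)^{-1}\Delta^{1/2}.$$

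**Lemma 9.** *We have*
$$\psi(E,\Delta)\ge\operatorname{av}(E)-\log(2k+1)+\tfrac12\sum_i\big(Q_{ii}-\tfrac12\big)^2.\tag{11}$$
*If $I\preceq E\preceq\kappa I$ and $k\ge2$, then also*
$$\frac{\operatorname{off}(E)}{2\kappa^2}\le\operatorname{ldet}\operatorname{Diag}(E)-\operatorname{ldet}E\le\frac{\operatorname{off}(E)}2,\tag{12}$$
$$\frac{\operatorname{off}(E)}{12\kappa^2}\le\operatorname{av}(\operatorname{Diag}(E))-\operatorname{av}(E)\le\frac{\operatorname{off}(E)}8.\tag{13}$$

*Proof.* Expanding the determinant gives
$$e^{\psi}=4^{-k}\sum_R\det E_R\prod_{i\in R}\Delta_{ii}^{-1/2}\prod_{i\notin R}\Delta_{ii}^{1/2}.$$
Keep the terms with $|R|=k$, and use Jensen's inequality and $\binom{2k}k\ge4^k/(2k+1)$. This shows that $\psi\ge\operatorname{av}(E)-\log(2k+1)$ for every $\Delta$.

In the variables $\log\Delta_{ii}$, the gradient of $\psi$ has entries $Q_{ii}-\frac12$, and the Hessian is $\operatorname{Diag}(Q)-Q\circ Q\preceq I$. So subtracting the gradient from these variables lowers $\psi$ by at least half the squared norm of the gradient. This proves (11).

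For (12), apply Taylor's theorem to $\operatorname{ldet}$ on the segment from $\operatorname{Diag}(E)$ to $E$. The first derivative vanishes at the start, and the second lies between $-\operatorname{off}(E)$ and $-\operatorname{off}(E)/\kappa^2$. This argument applies in any order, so we can average (12) over the matrices $E_R$. A given pair of indices lies in $R$ with probability between $1/6$ and $1/4$, which gives (13). $\square$

The next lemma is the main step. Its proof pairs large eigenvalues with small ones, as in the extremal case of the Bloomfield–Watson inequality [5].

**Lemma 10.** *Let $I\preceq C\preceq\kappa I$, and let $S,T$ be feasible with $k:=|S\setminus T|\ge2$. Let $\bar F$ be the average of $F$ over the feasible sets between $S\cap T$ and $S\cup T$, and let*
$$\sigma:=F(S)+F(T)-F(S\cap T)-F(S\cup T).$$
*Then every standard relaxation $u$ satisfies*
$$u\Big(\frac{\mathbf e_S+\mathbf e_T}2\Big)\ge\bar F+\frac{c\,\sigma^2}k-\log(2k+1),$$
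*where $c>0$ depends only on $\kappa$.*

*Proof.* The inequality is preserved by convex combinations and infima. Replacing $C$ by $\kappa C^{-1}$ and all sets by their complements preserves $k$ and $\sigma$, and shifts both sides equally. So we may assume that $u$ is basic.

Let $\bar x$ be the midpoint, $K:=S\cap T$, $J:=S\triangle T$ and $E:=C_{J|K}$. Then $\bar F=F(K)+\operatorname{av}(E)$. Hadamard's inequality and (12) give $0\le\sigma\le\operatorname{off}(E)/2$. So it suffices to prove
$$u(\bar x)\ge F(K)+\operatorname{av}(E)+\frac{c\operatorname{off}(E)^2}k-\log(2k+1).\tag{14}$$
As $\operatorname{off}(E)\le2\kappa^2k$, a gain of $c\operatorname{off}(E)$ in place of the third term is also enough. We first treat the three types without a mask.

*Type (P).* The Schur complement $B_{J|K}$ is a two-sided diagonal scaling of $E$. Its eigenvalues $\mu_1\ge\dots\ge\mu_{2k}>0$ are those of $\operatorname{Diag}(d_J)E$. Write $j':=2k+1-j$.

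Choose an orthonormal basis in which $B_{J|K}$ is upper triangular, with diagonal $\mu_1,\mu_{1'},\mu_2,\mu_{2'},\dots$. Rotate each consecutive pair of basis vectors until its two diagonal entries agree. This is possible because a quarter turn exchanges those entries. The compressions to the odd-numbered basis vectors and to the even-numbered ones are then both triangular, with diagonal entries $(\mu_j+\mu_{j'})/2$.

Add the coordinate vectors indexed by $K$ to each of these two families. We obtain two projectors of rank $s$ whose average is $\operatorname{Diag}(\bar x)$. By concavity,
$$u(\bar x)\ge F(K)+\sum_{j\le k}\log\frac{\mu_j+\mu_{j'}}2-\frac12\sum_{i\in J}\log d_i .$$
Put $h_j:=(\mu_j-\mu_k)/(\mu_j+\mu_k)$ and $\Delta:=\mu_k\operatorname{Diag}(d_J)^{-1}$. The identity
$$\frac{\mu_j+\mu_{j'}}2=\frac{(\mu_j+\mu_k)(\mu_{j'}+\mu_k)}{4\mu_k}\,(1-h_jh_{j'})$$
turns the last inequality into
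$$u(\bar x)\ge F(K)+\psi(E,\Delta)+\sum_{j\le k}\log(1+|h_jh_{j'}|).$$

Let $h_+:=\sum_{j\le k}h_j$, $h_-:=\sum_{j>k}|h_j|$ and $h:=h_++h_-$. Chebyshev's sum inequality, with $\log(1+y)\ge y/2$ on $[0,1]$, shows that the last sum is at least $h_+h_-/(2k)$. The eigenvalues of $Q$ are $(1-h_j)/2$, so the last term of (11) is at least $(h_+-h_-)^2/(16k)$. Together, the two gains are at least $h^2/(16k)$.

It remains to show that $\operatorname{off}(E)=O(h)$, whatever $\Delta$ is. The $h_j$ are the eigenvalues of
$$H:=(E+\Delta)^{-1/2}(E-\Delta)(E+\Delta)^{-1/2}.$$
Let $J_1:=\{i\in J:\Delta_{ii}>2\kappa\}$ and $J_0:=J\setminus J_1$. We have $(E-\Delta)_{J_1}\preceq-\frac13(E+\Delta)_{J_1}$. So at least $|J_1|$ of the $h_j$ are at most $-\frac13$, and $|J_1|\le3h$. The rows and columns indexed by $J_1$ therefore contribute at most $6\kappa^2h$ to $\operatorname{off}(E)$. As $(E+\Delta)_{J_0}\preceq3\kappa I$, the other entries contribute at most
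$$\|(E-\Delta)_{J_0}\|_F^2\le9\kappa^2\|H\|_F^2\le9\kappa^2h.$$
This proves (14) for type (P).

*Type (B).* Let $Y$ be the second-moment matrix of a uniformly random feasible set between $K$ and $K\cup J$. Then $Y_J$ has diagonal entries $\frac12$ and off-diagonal entries $\theta/2$, where $\theta:=(k-1)/(2k-1)\le\frac12$. In $B\circ Y+\operatorname{Diag}(\mathbf e-\bar x)$, the Schur complement on $J$ of the block $K$ is
$$B_{J|K}\circ Y_J+\tfrac12I+\big(B_{J,K}B_K^{-1}B_{K,J}\big)\circ\big(Y_J-\tfrac14\mathbf e\mathbf e^\top\big).$$
The last summand is positive semidefinite. Dropping it gives
$$u(\bar x)\ge F(K)+\psi\big(\theta E+(1-\theta)\operatorname{Diag}(E),\ \operatorname{Diag}(d_J)^{-1}\big).$$
Now (11), the concavity of $\operatorname{av}$, and (13) give a gain of $\operatorname{off}(E)/(24\kappa^2)$.

*Type (N).* We may assume that $1/\kappa\le\gamma\le1$, since otherwise $u$ has type (P). Fix $x_K=\mathbf e$ and $x_i=0$ for $i\notin K\cup J$. By (1), $u-F(K)$ is then the NLP-Id objective for $(E,k)$, and it is concave on $[0,1]^J$. In particular, $u(\bar x)=F(K)+\psi(E,\gamma^{-1}I)$.

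Let $A:=\gamma E-I$, $G_q:=A(I+qA)^{-1}$ and $g_i(q):=(G_q)_{ii}$. Then
$$g_i'(q)=-(G_q^2)_{ii}\le-(A^2)_{ii}/\kappa^2.$$
Suppose that $(A^2)_{ii}>0$, so that row $i$ of $G_q$ is nonzero. By (2), $G_q\circ G_q\succeq0$, so the diagonal entry of that row is nonzero. Thus $g_i$ has no zero in $(0,1)$, and $|g_i(\frac12)|\ge(A^2)_{ii}/(2\kappa^2)$. Summing over $i$,
$$\sum_i|g_i(\tfrac12)|\ge\frac{\operatorname{off}(E)}{2\kappa^4}.$$
As $Q_{ii}-\frac12=-g_i(\frac12)/4$, inequality (11) and the Cauchy–Schwarz inequality give (14).

*Masks.* Let $\widetilde C:=C\circ M$, and mark the associated quantities with a tilde. The Schur product theorem gives $I\preceq\widetilde C\preceq\kappa I$, so (14) holds with $\widetilde F$ and $\widetilde E$. Oppenheim's inequality gives $\widetilde F\ge F$ on all sets. So we are done if $\operatorname{off}(\widetilde E)\ge\operatorname{off}(E)/(3\kappa^2)$.

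Suppose otherwise. From $C_{K\cup J}\succeq0\oplus E$ we get $\widetilde E\succeq E\circ M_J$, and hence $\operatorname{Diag}(\widetilde E)\succeq\operatorname{Diag}(E)$. Applying (13) to both matrices gives
$$\operatorname{av}(\widetilde E)\ge\operatorname{av}(E)+\frac{\operatorname{off}(E)}{12\kappa^2}-\frac{\operatorname{off}(\widetilde E)}8\ge\operatorname{av}(E)+\frac{\operatorname{off}(E)}{24\kappa^2}.$$
Together with $\widetilde F(K)\ge F(K)$, this proves (14). $\square$

### 5.3. Branch-and-bound

For $g\ge0$, a *$g$-certificate* is a family of convex subsets of $\mathcal P$, called *leaves*, that covers all feasible 0/1 vectors and has the following property. For each leaf containing more than one such vector, there are disjoint sets $K,J$ and a standard relaxation $u$ of $\mathrm{MESP}(C_{J|K},s-|K|)$ such that every $x$ in the leaf satisfies
$$x_K=\mathbf e,\qquad x_{N\setminus(K\cup J)}=0,\qquad F(K)+u(x_J)\le z+g .$$

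A branch-and-bound run that uses standard relaxations and ends with upper bound $z+g$ produces such a certificate. It may branch on arbitrary linear disjunctions in $x$, and it may choose a new relaxation, mask and scaling at every node. Regions discarded by bound-based variable fixing count as leaves.

**Theorem 11.** *For a regular instance, any two feasible 0/1 vectors in one leaf of a $g$-certificate are within Hamming distance*
$$r=O\big(n^{2/3}(\omega+g+\log n)^{1/3}\big).$$
*Consequently, the certificate has at least $\binom ns\big/\sum_{j\le r}\binom nj$ leaves.*

*Proof.* Put $w:=\omega+g+\log n$. Let $\mathbf e_S$ and $\mathbf e_T$ lie in one leaf, with $k:=|S\setminus T|\ge2$. Their midpoint also lies in the leaf. Apply Lemma 10 to the subproblem of that leaf, which has the same $\sigma$ and $k$. As every feasible set has value at least $z-\omega$, we get $\sigma^2/k=O(w)$.

On the other hand, Lemma 2 gives
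$$\sigma\ge2a_s-a_{s-k}-a_{s+k}-4\omega\ge ck^2/n-O(w).$$
So either $k^2/n=O(w)$, or $\sigma\ge ck^2/(2n)$. In both cases, $k^3/n^2=O(w)$. $\square$

**Corollary 12.** *For a regular random instance, the following hold with probability at least $1-e^{-n}$.*

1. *Every standard relaxation $u$ has $\sup_{\mathcal P}u\ge z+cn$.*
2. *The function $f_\gamma$ is not concave on $[0,1]^n$ when $|\log(\gamma/\gamma^*)|\le c$.*
3. *For $g\le\sqrt n$, every $g$-certificate has at least $\binom ns\exp(-O(n^{5/6}\log n))$ leaves. For $g=o(n)$, it has at least $\binom ns^{1-o(1)}$ leaves.*

*Proof.* By Lemma 5, $\omega=O(\sqrt n)$. Part 3 follows from Theorem 11. For part 1, apply that theorem to the single leaf $\mathcal P$, which contains feasible vectors at distance at least $2\eta n$. Part 2 follows from part 1 and Theorem 3. $\square$

**Example 13.** Let $s=n/2$, let half of the eigenvalues be $1$, and let the other half be $9$. The forbidden region is $(1/9,1)$, and $\gamma^*=1/3$. With random eigenvectors, $z=n\log2+O(\sqrt n)$ with high probability. At either end of the forbidden region, the NLP-Id gap is $\frac n2\log\frac54+O(\sqrt n)$, or about $0.11n$. At $\gamma=1/3$, its expectation tends to zero.

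**Remark 14.** Let $X$ be an $n\times m$ standard Gaussian matrix, and let $s/n$ stay away from $0$ and $1$. Consider the sample covariance matrix $XX^\top/m$ with $m/n\to y>1$, or the data-fusion matrix $I+XX^\top/n$ with $m/n\to y>0$. Both are orthogonally invariant, and after scaling both are regular with probability tending to one. By conditioning on the eigenvalues, we see that $z_{\gamma^*}-z\to0$ in probability for both models, and that the conclusions of Corollary 12 hold with probability tending to one.

## References

[1] K. Anstreicher, M. Fampa, J. Lee, Y. Li, G. Ponte. New insights into the NLP-Id bound for maximum-entropy sampling. arXiv:2609.01214, 2026.

[2] K. Anstreicher, M. Fampa, J. Lee, J. Williams. Using continuous nonlinear relaxations to solve constrained maximum-entropy sampling problems. *Math. Program.* 85, 1999.

[3] K. Anstreicher. Maximum-entropy sampling and the Boolean quadric polytope. *J. Global Optim.* 72, 2018.

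[4] K. Anstreicher. Efficient solution of maximum-entropy sampling problems. *Oper. Res.* 68, 2020.

[5] P. Bloomfield, G. S. Watson. The inefficiency of least squares. *Biometrika* 62, 1975.

[6] Y. Chen, A. Goldsmith, Y. Eldar. On the minimax capacity loss under sub-Nyquist universal sampling. arXiv:1304.7751.

[7] S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Math. Program.* 198, 2023.

[8] M. Fampa, J. Lee. *Maximum-Entropy Sampling: Algorithms and Application.* Springer, 2022.

[9] M. Fampa, J. Lee. Recent advances in maximum-entropy sampling. arXiv:2507.05066, 2025.

[10] J. Gillenwater, A. Kulesza, B. Taskar. Near-optimal MAP inference for determinantal point processes. *NeurIPS*, 2012.

[11] C.-W. Ko, J. Lee, M. Queyranne. An exact algorithm for maximum entropy sampling. *Oper. Res.* 43, 1995.

[12] Y. Li. The augmented factorization bound for maximum-entropy sampling. arXiv:2410.10078, 2024.

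[13] Y. Li, W. Xie. Best principal submatrix selection for the maximum entropy sampling problem: scalable algorithms and performance guarantees. *Oper. Res.* 72, 2024.

[14] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[15] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[16] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[17] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77, 1997.

[18] L. Shen, F. Kılınç-Karzan. From majorization to scaling: advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363, 2026.
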